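# Sharp Parameter Rules for Tikhonov Regularization of Equilibrium Problems with Perturbed Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact Tikhonov method for equilibrium problems in a Hilbert space, under the semicontinuity and convexity assumptions of Hung and Muu. The feasible set is bounded and depends, with convex graph, on a parameter $v\in\mathbb R^m$ known up to an error $h$. We determine which problem-independent rules $\varepsilon=\varepsilon(h)\to0$ recover the solution nearest to a given point. For monotone problems the classical condition is $h=o(\varepsilon)$. For pseudomonotone problems no rule works at every $v$, even for continuous variational inequalities in the plane. At almost every $v$, however, the necessary and sufficient condition is $h=O(\varepsilon)$ for pseudomonotone problems and $h^2=O(\varepsilon)$ for monotone ones. For $\varepsilon=h^s$, the largest Hausdorff dimension of the set of failure is $m-1+s$ in the first class ($0<s\le1$) and $m-2+s$ in the second ($1\le s\le2$).

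*2020 Mathematics Subject Classification.* 47J06, 49J40, 90C31, 90C33, 28A78.

*Key words.* Pseudomonotone equilibrium problem, Tikhonov regularization, perturbed feasible set, parameter choice, Hausdorff dimension.

## 1. Introduction

In what follows $\mathcal H$ is a real Hilbert space and $f:\mathcal H\times\mathcal H\to\mathbb R$ vanishes on the diagonal. Let $V\subset\mathbb R^m$ be open, bounded and convex. For $v\in V$ let $K(v)\subset\mathcal H$ be nonempty, closed, bounded and convex, and suppose that
$$(1-t)K(u)+tK(v)\subset K((1-t)u+tv)\qquad\forall u,v\in V,\ t\in[0,1].\tag{1}$$
Convex inequality constraints with right-hand side $v$ are the typical example. We deal with the problems
$$\text{Find }x\in K(v)\text{ such that }f(x,y)\ge0\quad\forall y\in K(v),\tag{2}$$
whose solution sets are denoted by $\widetilde K(v)$.

We place the origin at the guess solution, and write $p(v)$ for the element of least norm of $\widetilde K(v)$. For $\varepsilon,\delta\ge0$, let $S_\delta(v,\varepsilon)$ be the set of all $x\in K(v)$ such that
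$$f(x,y)+\varepsilon\langle x,y-x\rangle\ge-\delta\qquad\forall y\in K(v).\tag{3}$$

Continuing [10, 16], Hung and Muu [11, Theorem 3.4] proved for pseudomonotone $f$ and fixed $v$ that arbitrary points of $S_\delta(v,\varepsilon)$ converge strongly to $p(v)$ as $\varepsilon\to0$ and $\delta/\varepsilon\to0$. To show that the method handles ill-posedness, they then considered perturbations of type (1). They asserted that $p$ is continuous whenever $\widetilde K$ is upper semicontinuous [11, after Remark 3.5]. That argument uses Berge's theorem, which also requires lower semicontinuity. We shall see that $p$ can be discontinuous almost everywhere.

The regularization parameter must therefore be tied to the error in $v$. By a *rule* we mean a positive function $\varepsilon(h)$ that tends to $0$ as $h\to0^+$. It is *stable at $v$* if $x^k\to p(v)$ strongly whenever
$$h_k\to0^+,\qquad\|w_k-v\|\le h_k,\qquad\delta_k/\varepsilon(h_k)\to0,\qquad x^k\in S_{\delta_k}(w_k,\varepsilon(h_k)).$$

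For monotone variational inequalities, regularization on perturbed sets goes back to Mosco [13], and the standard sufficient condition is $h=o(\varepsilon(h))$; see [1]. Continuous selections of solutions are studied in [9], and continuity on residual sets of parameters in [8, 17]. The idea of asking for good behavior under almost every perturbation is familiar from [15]. There the objective is tilted as well. Here only the feasible set moves, and (2) may have many solutions for almost every $v$.

We prove that a rule is stable for all problems of a class exactly under the following conditions.

| Class | At every $v$ | At almost every $v$ |
|---|---|---|
| convex minimization | $h=O(\varepsilon(h))$ | $h^2=O(\varepsilon(h))$ |
| monotone | $h=o(\varepsilon(h))$ | $h^2=O(\varepsilon(h))$ |
| pseudomonotone | no rule | $h=O(\varepsilon(h))$ |

The entry $h=o(\varepsilon(h))$ is classical. We have not found the others in the literature. If a condition in the last column is violated, then for some problem the method fails at almost every parameter. For power rules we also find the exact maximal dimension of the set of failure. In our examples all exact regularized solutions stay away from $p(v)$, so choosing among them does not help.

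Section 2 contains the assumptions and some facts from measure theory. In Section 3 we prove the convergence theorems, construct the examples, and apply the results to multivalued variational inequalities.

## 2. Preliminaries

**Definition 2.1.** The bifunction $f$ is called

a) *of minimization type* if $f(x,y)=\varphi(y)-\varphi(x)$ with $\varphi$ convex and continuous;

b) *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y$;

c) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y$.

Each property implies the next. We always assume that $f$ is pseudomonotone and, as in [11], that

$(A_1)$ $f(\cdot,y)$ is weakly upper semicontinuous for every $y$;

$(A_2)$ $f(x,\cdot)$ is convex and lower semicontinuous for every $x$.

Since $K(v)$ is bounded, no coercivity condition is needed in the next statement.

**Proposition 2.2.** (See [5] and [11, Proposition 2.2].) *The set $\widetilde K(v)$ is nonempty, closed and convex, and $f(x,p(v))\le0$ for all $x\in K(v)$. The sets $S_\delta(v,\varepsilon)$ are nonempty.*

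We write $B(v,h)$ for an open ball, $\mathrm H^\alpha$ for Hausdorff measure and $\dim$ for Hausdorff dimension. Unless another measure is named, "almost every" refers to Lebesgue measure.

**Proposition 2.3.**

a) (See [2, Section 5] and [3, Chapter 3].) *A monotone map $\lambda:V\to\mathbb R^m$ is locally bounded and locally of bounded variation. Let $\mu$ be the total variation measure of its derivative. If a ball $B$ of radius $h$ has closure in $V$, and $\lambda_B$ is the mean of $\lambda$ on $B$, then $\int_B\|\lambda-\lambda_B\|\le C_mh\,\mu(B)$.*

b) (See [12, Theorems 2.12 and 6.9].) *Let $\mu$ be a Radon measure on $V$ and $\alpha\ge0$. As $h\to0$, one has $\mu(B(v,h))=O(h^m)$ for almost every $v$, and $\mu(B(v,h))=o(h^\alpha)$ outside a set of $\sigma$-finite $\mathrm H^\alpha$-measure.*

**Lemma 2.4.** *Let $I=(-1,0)$, and let positive numbers $h_k,L_k$ $(k\ge1)$ satisfy*
$$L_1\le1/4,\qquad2h_k\le L_k,\qquad L_{k+1}\le h_k/8,\qquad h_{k+1}\le h_k^{k+1}.\tag{4}$$
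*Then the set*
$$Z=I\cap\bigcap_k\big(L_k\mathbb Z+[h_k/2,h_k]\big)$$
*is uncountable. If $\log L_k/\log h_k\to\alpha$, then $\dim Z\ge\alpha$.*

*Proof.* The interval $I$ contains two intervals of level $1$. Each interval of level $k-1$ contains at least $n_k=\lceil h_{k-1}/(4L_k)\rceil\ge2$ intervals of level $k$, separated by gaps of length at least $L_k/2$. Thus $Z$ contains a Cantor set. The standard bound for such sets [7, Example 4.6] gives
$$\dim Z\ge\liminf_k\frac{\log(n_2\cdots n_k)}{-\log(n_{k+1}L_{k+1}/2)}\ge\liminf_k\frac{\log\big(h_{k-1}/(4L_k)\big)}{\log(8/h_k)}=\alpha.\qquad\blacksquare$$

## 3. Main results

### 3.1. Convergence at almost every parameter

Put $d(v)=\|p(v)\|$. A *Tikhonov sequence at $v$* is a sequence $x^k\in S_{\delta_k}(w_k,\varepsilon_k)$ with $w_k\to v$, $\varepsilon_k\to0^+$ and $\delta_k/\varepsilon_k\to0$.

For $s>0$, let $E_s$ be the set of those $v\in V$ at which some Tikhonov sequence with $\|w_k-v\|^s=O(\varepsilon_k)$ does not converge strongly to $p(v)$. Every rule with $h^s=O(\varepsilon(h))$ is stable outside $E_s$.

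The first lemma adapts the usual Lipschitz estimate for convex multifunctions [14].

**Lemma 3.1.** *For each $v\in V$ there are a neighborhood $U$ of $v$, a closed ball $Q\supset K(U)$ and a constant $C$ with the following property. For $u,w\in U$ and $q\in K(u)$ there exist $y\in K(w)$ and $\theta\in[0,1)$ such that $\theta\le C\|u-w\|$, $\|y-q\|\le C\|u-w\|$ and*
$$f(x,y)\le(1-\theta)f(x,q)+C\|u-w\|\qquad\forall x\in Q.$$

*Proof.* Take a simplex in $V$ with vertices $z_i$ that contains a ball $B(v,2a)$. Fix $y_i\in K(z_i)$ and put $U=B(v,a)$. The case $u=w$ is trivial. Otherwise
$$w=(1-\theta)u+\theta z,\qquad z=w+a\frac{w-u}{\|w-u\|},\qquad\theta=\frac{\|w-u\|}{\|w-u\|+a}.$$
The point $z$ lies in the simplex, so by (1) some convex combination $\bar y$ of the $y_i$ belongs to $K(z)$. Then $y=(1-\theta)q+\theta\bar y\in K(w)$.

For $w=v$ we have $\theta\le1/2$, so the boundedness of $K(v)$ implies that of $K(U)$. This gives $Q$ and the bound on $\|y-q\|$. By $(A_1)$, each $f(\cdot,y_i)$ is bounded above on the weakly compact set $Q$. The last estimate now follows from $(A_2)$. ∎

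**Lemma 3.2.**

a) *The function $d$ is lower semicontinuous, and $p$ is norm continuous exactly where $d$ is continuous.*

b) *A Tikhonov sequence at $v$ converges strongly to $p(v)$ if, for every $\gamma>0$ and all large $k$, there is $y^k\in K(w_k)$ with*
$$\|y^k\|\le d(v)+\gamma,\qquad f(x^k,y^k)\le\gamma\varepsilon_k.\tag{5}$$

*Proof.* Let $x^k\in S_{\delta_k}(w_k,\varepsilon_k)$ with $w_k\to v$ and $\varepsilon_k,\delta_k\to0$, zero values being allowed. By Lemma 3.1, the sequence is bounded and its distance to $K(v)$ tends to $0$.

Given $q\in K(v)$, insert in (3) the point of $K(w_k)$ supplied by that lemma. We obtain $\liminf f(x^k,q)\ge0$. By $(A_1)$, all weak cluster points of $\{x^k\}$ lie in $\widetilde K(v)$. Hence $\liminf\|x^k\|\ge d(v)$. If also $\limsup\|x^k\|\le d(v)$, then $p(v)$ is the only weak cluster point and the norms converge, so $x^k\to p(v)$ strongly.

Taking $x^k=p(w_k)$ proves a). For b), inequality (3) gives, as in [11, Lemma 3.2],
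$$\|x^k\|^2\le\|y^k\|^2+2\,\frac{f(x^k,y^k)+\delta_k}{\varepsilon_k}.$$
Thus (5) implies $\limsup\|x^k\|\le d(v)$. ∎

The next proposition limits what a counterexample can achieve. Part a) is the usual category argument [8].

**Proposition 3.3.**

a) *The map $p$ is continuous on a residual subset of $V$, and every rule is stable at each of its points of continuity.*

b) *There is a rule, depending on $f$ and $K$, that is stable at every $v\in V$.*

*Proof.* a) A real lower semicontinuous function is continuous on a residual set. At a point of continuity of $d$, (5) holds with $y^k=p(w_k)$.

b) Let $V$ be the increasing union of compact sets $V_n$. Fix $n$ and $u\in V_n$. Weak compactness, $(A_1)$ and Proposition 2.2 give
$$\limsup_{w\to u}\ \sup_{x\in K(w)}f(x,p(u))\le0.$$
By Lemmas 3.1 and 3.2, $u$ has an open neighborhood $N_u$ on which $d>d(u)-1/n$ and such that every $w\in N_u$ admits $y\in K(w)$ with
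$$\|y\|\le d(u)+1/n,\qquad f(\cdot,y)\le n^{-2}\ \text{ on }K(w).$$
By compactness, there are numbers $r_n$ decreasing strictly to $0$ such that each closed ball of radius $r_n$ centered in $V_n$ lies in one of these neighborhoods. Put $\varepsilon(h)=1/n$ for $r_{n+1}<h\le r_n$. For such $h$, $v\in V_n$ and $\|w-v\|\le h$, the point $y$ satisfies (5) with $\gamma=2/n$. ∎

To obtain rules that do not depend on the problem, we compare $x^k$ with solutions at parameters much closer to $w_k$ than $v$ is. Lagrange multipliers tell us which parameters can be used.

**Lemma 3.4.** *There is a map $\lambda:V\to\mathbb R^m$ such that*
$$f(p(u),x)\ge\langle\lambda(u),w-u\rangle\qquad\forall u,w\in V,\ x\in K(w).\tag{6}$$
*If $f$ is monotone, then so is $\lambda$.*

*Proof.* By (1) and $(A_2)$, the function $w\mapsto\min_{x\in K(w)}f(p(u),x)$ is finite and convex on $V$. It vanishes at $u$. Let $\lambda(u)$ be one of its subgradients there. If $f$ is monotone, then
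$$\langle\lambda(u)-\lambda(w),w-u\rangle\le f(p(u),p(w))+f(p(w),p(u))\le0.\qquad\blacksquare$$

We also need a geometric lemma. Its proof controls a set through the volume of its holes, an idea going back to [4]. For a unit vector $e$ put
$$\Gamma_e=\{z\in\mathbb R^m:\langle z,e\rangle>\|z\|/\sqrt2\}.$$

**Lemma 3.5.** *Let $D\subset\mathbb R^m$ be bounded, let $0<s\le1$, and put*
$$\rho(w)=\inf\{\|u-w\|:u\in D,\ u-w\in\Gamma_e\},$$
*with $\inf\emptyset=\infty$. Then $\sup_{\|w-v\|\le h}\rho(w)=o(h^s)$ for $\mathrm H^{m-1+s}$-almost every $v\in D$.*

*Proof.* Since $\Gamma_e$ is open, replacing $D$ by its closure does not change $\rho$. So let $D$ be compact. The cone $\Gamma_e$ contains $B(te,t/\sqrt2)$ for $t>0$. Hence
$$\rho(w)\ge\ell,\quad0<t\le\ell/2\quad\Longrightarrow\quad\operatorname{dist}(w+te,D)\ge t/\sqrt2.\tag{7}$$

Fix an integer $M\ge1$ and put $\ell_n=2^{-n}$, $r_n=(M\ell_n)^{1/s}$. Let $D_n$ consist of those $v\in D$ for which some $w$ satisfies $\|w-v\|\le r_n$ and $\rho(w)\ge\ell_n$. A point at which the conclusion fails belongs, for some $M$, to infinitely many $D_n$. It therefore suffices to show that $\limsup D_n$ is $\mathrm H^{m-1+s}$-null.

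Let $s=1$. If $v\in D_n$, then by (7) the ball $B(v,(M+1)\ell_n)$ contains a ball of radius $\ell_n/3$ that misses $D$. So $\limsup D_n$ contains no density point of $D$, and is null.

Let $s<1$, and take $n$ so large that $r_n\le\ell_n/50$. Choose a maximal family $v_1,\dots,v_{N_n}\in D_n$ with mutual distances at least $7r_n$, and corresponding points $w_i$. Consider the cylinders
$$P_i=\{v_i+te+z:\ \ell_n/4\le t\le\ell_n/2,\ z\perp e,\ \|z\|\le r_n\}.$$
By (7), they lie in
$$W_n=\{z:\ \ell_n/8\le\operatorname{dist}(z,D)\le\ell_n\}.$$

The cylinders are pairwise disjoint. Indeed, suppose that $P_i$ meets $P_j$ with $i\ne j$. After exchanging the indices if necessary, $v_j-v_i=te+z$ with $0\le t\le\ell_n/4$ and $\|z\|\le2r_n$. Then $t\ge5r_n$, and
$$\|v_j-w_i-te\|\le3r_n<t/\sqrt2.$$
Thus $v_j-w_i\in\Gamma_e$ and $\|v_j-w_i\|<\ell_n$, contrary to $\rho(w_i)\ge\ell_n$.

Comparing volumes gives $N_nr_n^{m-1}\ell_n\le C_m\operatorname{vol}W_n$. The sets $W_n$ lie in one bounded set, and no point belongs to more than four of them. Since $r_n^s=M\ell_n$, we get
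$$\sum_nN_nr_n^{m-1+s}<\infty.$$
The balls $B(v_i,7r_n)$ cover $D_n$, and the assertion follows. ∎

**Theorem 3.6.** *Let $f$ be pseudomonotone and satisfy $(A_1)$, $(A_2)$. Then $\mathrm H^{m-1+s}(E_s)=0$ for $0<s\le1$. In particular, $E_1$ has Lebesgue measure zero.*

*Proof.* Choose finitely many unit vectors $e$ such that every unit vector makes an angle at most $\pi/4$ with one of them. For these $e$ and rational $r>0$ put
$$D(r,e)=\{u\in V:\ d(u)<r,\ \langle\lambda(u),z\rangle\le0\ \ \forall z\in\Gamma_e\}.$$
If $d(u)<r$, then $u\in D(r,e)$ for some $e$. Remove from $V$ the countably many null sets given by Lemma 3.5 for the sets $D(r,e)$.

Let $v$ be a remaining point, and consider a Tikhonov sequence at $v$ with $\|w_k-v\|^s\le M\varepsilon_k$. Given $\gamma>0$, choose $r<d(v)+\gamma$ and $e$ with $v\in D(r,e)$. Lemma 3.5, with $h=(M\varepsilon_k)^{1/s}$, gives for large $k$ points $u_k\in D(r,e)$ such that
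$$u_k-w_k\in\Gamma_e,\qquad\|u_k-w_k\|=o(\varepsilon_k).$$
By (6), $f(p(u_k),x^k)\ge0$. Pseudomonotonicity yields $f(x^k,p(u_k))\le0$. Applying Lemma 3.1 to $q=p(u_k)$, we find $y^k\in K(w_k)$ with
$$\|y^k\|\le r+o(1),\qquad f(x^k,y^k)\le C\|u_k-w_k\|=o(\varepsilon_k).$$
Thus (5) holds, and $v\notin E_s$. ∎

For monotone problems the first-order terms can be made to cancel, which gains a full power of $h$.

**Theorem 3.7.** *Let $f$ be monotone and satisfy $(A_1)$, $(A_2)$. Then*

a) *at each $v$, all Tikhonov sequences with $\|w_k-v\|=o(\varepsilon_k)$ converge strongly to $p(v)$;*

b) *$E_s$ has $\sigma$-finite $\mathrm H^{m-2+s}$-measure for $1\le s<2$;*

c) *$E_2$ has Lebesgue measure zero;*

d) *if $f$ is of minimization type, then $E_1=\emptyset$.*

*Proof.* Fix $v$. Suppose that $w=\sum\alpha_iu_i$ is a convex combination of points of $V$. Then $y=\sum\alpha_ip(u_i)$ belongs to $K(w)$. Using $(A_2)$, monotonicity, (6) and $\sum\alpha_i(u_i-w)=0$, we obtain
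$$f(x,y)\le-\sum_i\alpha_if(p(u_i),x)\le\sum_i\alpha_i\langle\lambda(u_i)-\lambda(v),u_i-w\rangle\qquad\forall x\in K(w).\tag{8}$$

Let $\mu$ be as in Proposition 2.3.a). We claim that, for small $h$,
$$\omega(h):=\sup_{\|u-v\|\le h}\|\lambda(u)-\lambda(v)\|\le C'_mh^{1-m}\mu(B(v,3h)).\tag{9}$$
Put $B=B(v,3h)$. For $\|u-v\|\le h$ write $\lambda(u)-\lambda_B=\beta e$ with $\beta\ge0$ and $\|e\|=1$. If $z\in B(u+he,h/2)\subset B$, monotonicity gives
$$\langle\lambda(z)-\lambda_B,z-u\rangle\ge\beta h/2,$$
so $\|\lambda(z)-\lambda_B\|\ge\beta/3$. Integrating over these $z$ and applying Proposition 2.3.a) bounds $\beta$ by a multiple of $h^{1-m}\mu(B)$. This holds for $u=v$ as well, and (9) follows.

a), b) Fix $M>1$ and put, for large $k$,
$$u_k=v+M(w_k-v),\qquad y^k=\Big(1-\frac1M\Big)p(v)+\frac1Mp(u_k)\in K(w_k).\tag{10}$$
Then $\|y^k\|\le d(v)+R/M$, where $R$ bounds $d$ near $v$. So the first inequality in (5) holds if $M$ is large. By (8),
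$$f(x^k,y^k)\le\|w_k-v\|\,\omega(M\|w_k-v\|).$$
Since $\omega$ is bounded near $0$, this proves a). By (9) and Proposition 2.3.b), $\omega(h)=o(h^{s-1})$ outside a set of $\sigma$-finite $\mathrm H^{m-2+s}$-measure. This proves b).

c) Almost every $v$ has the following two properties. First, $\omega(h)\le C_vh$ for small $h$, by (9). Second, $v$ is a density point of the Borel set $\{d<r\}$ for every rational $r>d(v)$.

Take such $v$ and $r$, with $r<d(v)+\gamma$. Let $\|w_k-v\|\le h_k:=(M\varepsilon_k)^{1/2}$, and fix $c\in(0,1)$. For large $k$,
$$w_k\in\operatorname{conv}\big(\{d<r\}\cap B(w_k,ch_k)\big).$$
Otherwise, by separation, an open half of $B(w_k,ch_k)\subset B(v,2h_k)$ would miss $\{d<r\}$, which contradicts density. Now (8) gives $y^k\in K(w_k)$ with $\|y^k\|<r$ and
$$f(x^k,y^k)\le ch_k\,\omega(2h_k)\le2cC_vM\varepsilon_k.$$
For small $c$ this is (5).

d) The value function $\pi(u)=\min_{K(u)}\varphi$ is finite and convex on $V$. Hence $\pi(v+z)=\pi(v)+\pi'(v;z)+o(\|z\|)$, where $\pi'(v;\cdot)$ is positively homogeneous. For the points (10),
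$$f(x^k,y^k)\le\Big(1-\frac1M\Big)\pi(v)+\frac1M\pi(u_k)-\pi(w_k)=o(\|w_k-v\|).$$
So (5) holds whenever $\|w_k-v\|=O(\varepsilon_k)$. ∎

### 3.2. Lower bounds

We say that a rule *breaks down at $v$* if there are $h_k\to0^+$ and $w_k\in V$ such that $\|w_k-v\|\le h_k$ and
$$\liminf_k\ \operatorname{dist}\big(p(v),S_0(w_k,\varepsilon(h_k))\big)>0.$$
Such a rule is not stable at $v$.

All our examples use a sliding square:
$$\mathcal H=\mathbb R^2,\qquad V=I=(-1,0),\qquad K(v)=[0,1]\times[v,v+1].\tag{11}$$
These sets contain the guess solution $0$. The same formula, with $v\in\mathbb R$, satisfies the hypotheses of [11, Lemma 3.6].

We write $\varepsilon_k=\varepsilon(h_k)$, and always choose $h_k\to0$ with $h_k<1/2$ and $\varepsilon_k\le1$. The bifunction will have one of two forms:

- $f(x,y)=\langle A(x),y-x\rangle$, where the second component of $A$ is at least $1$ on $K(v)$;
- $f(x,y)=\varphi(y)-\varphi(x)$, where $\varphi(x)-x_2$ is nondecreasing in $x_2$.

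In the second case the exact regularized solution is the minimizer of $\varphi+\frac\varepsilon2\|\cdot\|^2$. Since $x_2>-1$ on $K(v)$, in both cases $S_0(v,\varepsilon)$ lies on the bottom edge of the square for $0\le\varepsilon\le1$. Hence $p(v)$ is the solution with the smallest first coordinate, which we denote by $p_1(v)$.

**Example 3.8.** Suppose that $h=o(\varepsilon(h))$ fails, so that $\varepsilon_k\le ch_k$ for some $c>0$ and suitable $h_k$. The affine map
$$A(x)=\big(-c(x_2+\tfrac12),\ 1+cx_1\big)$$
is monotone. At $v=-1/2$ the whole bottom edge solves (2), so $p_1(v)=0$. At $w_k=v+h_k$ the only regularized solution is $(1,w_k)$. The rule breaks down at $v$.

**Theorem 3.9.** *In each of the following cases there is a convex Lipschitz function $\varphi:\mathbb R^2\to\mathbb R$ such that, for minimization over the sets (11), the rule breaks down as indicated:*

a) *at some $v$, if $\liminf_{h\to0}\varepsilon(h)/h=0$;*

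b) *at almost every $v$, if $\liminf_{h\to0}\varepsilon(h)/h^2=0$;*

c) *on a set of dimension at least $s-1$, if $\varepsilon(h)=h^s$ with $1<s\le2$.*

*Proof.* We shall choose nonempty finite sets $T_k\subset I$ and numbers $b_k\ge\varepsilon_k$ with $\sum_kb_k\,\#T_k\le1$. Put
$$\varphi(x)=2x_2+\sum_k\sum_{a\in T_k}\max\{\varepsilon_k(1-x_1),\ b_k|x_2-a|\}.$$
This function is convex and Lipschitz, and $\varphi(x)-x_2$ is nondecreasing in $x_2$.

Each term of the sum is nonincreasing in $x_1$. So $(\sigma,v)$ solves (2) exactly when each term has the same value there as at $(1,v)$. Consequently $p_1(v)<1$ if
$$\inf_k\frac{b_k}{\varepsilon_k}\operatorname{dist}(v,T_k)>0.\tag{12}$$
If $w\in T_k$, one term of $\varphi(\sigma,w)$ equals $\varepsilon_k(1-\sigma)$ on $[0,1]$. The function $\varepsilon_k(1-\sigma)+\varepsilon_k\sigma^2/2$ is strictly decreasing there, so $S_0(w,\varepsilon_k)=\{(1,w)\}$.

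Thus the rule breaks down at every $v$ that satisfies (12) and has $\operatorname{dist}(v,T_k)\le h_k$ for all large $k$. It remains to choose the data.

a) Choose $h_k$ with $\varepsilon_k\le2^{-k}h_k$. Take $T_k=\{-1/2+h_k\}$, $b_k=\varepsilon_k/h_k$ and $v=-1/2$.

b) Choose $h_k$ with $\varepsilon_k\le4^{-k}h_k^2$. Take $T_k=h_k\mathbb Z\cap I$ and $b_k=2^{-k}h_k$. Every $v\in I$ is within $h_k$ of $T_k$. The set where $\operatorname{dist}(v,T_k)<\varepsilon_k/b_k$ has measure at most $2^{1-k}$. By the Borel–Cantelli lemma, almost every $v$ lies in only finitely many of these sets and in no $T_k$. Such a point satisfies (12).

c) Put $b_k=h_k^{s-1}$, $L_k=2^kb_k$ and $T_k=L_k\mathbb Z\cap I$. Choose the $h_k$ successively so small that (4) holds. On the set $Z$ of Lemma 2.4, the infimum in (12) is at least $1/2$, and $\operatorname{dist}(v,T_k)\le h_k$ for large $k$. Since $\log L_k/\log h_k\to s-1$, we have $\dim Z\ge s-1$. ∎

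In case b), Proposition 3.3.a) shows that $p$ is discontinuous almost everywhere, although $\widetilde K$ is upper semicontinuous.

In the pseudomonotone class we are free to prescribe nested convex level sets without requiring that they come from a convex function. Prescribing level sets is a well-known way of building counterexamples; see [6].

**Theorem 3.10.** *In each of the following cases there is a bounded, continuous map $A:\mathbb R^2\to\mathbb R^2$ such that $f(x,y)=\langle A(x),y-x\rangle$ is pseudomonotone and, for the sets (11), the rule breaks down as indicated:*

a) *at almost every $v$, if $\liminf_{h\to0}\varepsilon(h)/h=0$;*

b) *on an uncountable set, for an arbitrary rule. If $\varepsilon(h)=h^s$ with $0<s\le1$, this set has dimension at least $s$.*

*Proof. The construction.* We shall choose positive numbers $h_k,a_k,\ell_k,L_k$ with
$$a_k\ge\varepsilon_k,\qquad\sum_ka_k<\infty,\qquad L_k\ge2^{k+1}a_k+2\ell_k.$$
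Let $q_k:\mathbb R\to[0,1]$ be the continuous $L_k$-periodic function that

- decreases linearly from $1$ to $0$ on $[-2^{k+1}a_k,0]$;
- vanishes on $[0,\ell_k]$;
- increases linearly to $1$ on $[\ell_k,2\ell_k]$;
- equals $1$ on the rest of the period.

Put $\eta_k=h_k/32$. Let $\chi_k$ be a convex $C^1$ function with $\chi_k=0$ on $(-\infty,\eta_k]$ and $\chi_k'=1$ on $[2\eta_k,\infty)$. Define
$$\Phi(t,\sigma)=\sum_ka_k\chi_k(1-\sigma-q_k(t)),\qquad G(t,\sigma)=\sum_ka_k\chi_k'(1-\sigma-q_k(t)).$$
Both functions are continuous and nonnegative, and $G=-\partial_\sigma\Phi$ is bounded. Moreover, $\Phi(t,\cdot)$ is convex and $\Phi(t,1)=0$. Since $0\le\chi_k'\le1$, for $t'>t$ we have
$$\Phi(t',\sigma)-\Phi(t,\sigma)\le\sum_ka_k\max\{q_k(t)-q_k(t'),0\}\le\frac{t'-t}2.$$

It follows that
$$\psi_t(x)=x_2-t+\Phi(t,x_1)$$
is convex in $x$ and decreases in $t$ at rate at least $1/2$. So the equation $\psi_t(x)=0$ has a unique root $t=\tau(x)$. The function $\tau$ is continuous, because $|\tau(x')-\tau(x)|\le2|\psi_{\tau(x)}(x')|$. Put
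$$A(x)=\big(-G(\tau(x),x_1),\ 1\big).$$
This is the gradient at $x$ of $\psi_t$, with $t=\tau(x)$ held fixed.

Suppose that $\langle A(x),y-x\rangle\ge0$. By convexity $\psi_{\tau(x)}(y)\ge0$, so $\tau(y)\ge\tau(x)$. Therefore
$$\langle A(y),x-y\rangle\le\psi_{\tau(y)}(x)\le\psi_{\tau(x)}(x)=0.$$
Thus $f$ is pseudomonotone.

*A criterion for breakdown.* Suppose that
$$q_k(v)=1\quad\text{for all but finitely many }k.\tag{13}$$
Since each $\eta_k$ is positive, $\Phi(v,\sigma)=G(v,\sigma)=0$ for some $\sigma\in[0,1)$. Then $\tau(\sigma,v)=v$ and $A(\sigma,v)=(0,1)$. Hence $(\sigma,v)$ solves (2), and $p_1(v)<1$.

Now let $w\in L_k\mathbb Z\cap I$ and $(\sigma,w)\in S_0(w,\varepsilon_k)$ with $\sigma<1$. Put $t=\tau(\sigma,w)$. Testing (3) with $y=(1,w)$ gives $G(t,\sigma)\le\varepsilon_k\sigma<a_k$. The $k$-th term of $G$ and the convexity of $\Phi(t,\cdot)$ yield, respectively,
$$1-\sigma-q_k(t)<2\eta_k,\qquad0\le t-w=\Phi(t,\sigma)\le(1-\sigma)G(t,\sigma)<a_k.\tag{14}$$
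If we know that
$$t-w\le\ell_k,\tag{15}$$
then $q_k(t)=0$, and so $\sigma>1-2\eta_k$.

The rule therefore breaks down at any $v$ satisfying (13), provided that for all large $k$ some $w\in L_k\mathbb Z\cap I$ is within $h_k$ of $v$ and all the corresponding solutions with $\sigma<1$ satisfy (15).

a) Choose $h_k$ with $\varepsilon_k\le4^{-k-1}h_k$. Put $a_k=\ell_k=\varepsilon_k$ and $L_k=h_k$. The set $\{q_k<1\}$ occupies at most the fraction $2^{-k}$ of each period. By the Borel–Cantelli lemma, (13) holds almost everywhere. Every $v\in I$ is within $h_k$ of $L_k\mathbb Z\cap I$, and (15) follows from (14).

b) Put
$$a_k=\max\{\varepsilon_k,h_k\},\qquad\ell_k=h_k/8,\qquad L_k=2^{k+2}a_k.$$
Choose the $h_k$ successively so small that (4) holds. Then $a_{k+1}\le h_k/128\le a_k/128$. Also,
$$q_j=1\quad\text{on }L_j\mathbb Z+[h_j/4,2h_j].\tag{16}$$
Let $v$ belong to the set $Z$ of Lemma 2.4. By (16), it satisfies (13). For large $k$ there is $w\in L_k\mathbb Z\cap I$ with $0\le v-w\le h_k$. We check (15) by estimating the terms of $\Phi(t,\sigma)$.

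By (14), $|t-v|\le a_k\le h_j/4$ for every $j<k$. So $q_j(t)=1$ by (16), and the terms with $j<k$ vanish. The $k$-th term is at most $a_k\eta_k\le h_k/32$, by the first inequality in (14). The remaining terms add up to at most $\sum_{j>k}a_j\le h_k/64$. Thus
$$t-w=\Phi(t,\sigma)\le h_k/32+h_k/64<\ell_k.$$

The rule breaks down at every point of $Z$. If $\varepsilon(h)=h^s$ with $s\le1$, then $\log L_k/\log h_k\to s$, so $\dim Z\ge s$. ∎

We can now combine the upper and lower bounds.

**Theorem 3.11.** *Fix $m\ge1$, and consider the problems (2) with bounded feasible sets satisfying (1) and bifunctions satisfying $(A_1)$, $(A_2)$.*

a) *Each entry in the table of Section 1 is necessary and sufficient for a rule to be stable, at every or at almost every $v$ respectively, for all problems of the corresponding class.*

b) *For $\varepsilon(h)=h^s$, the maximal Hausdorff dimension of the set where the rule is not stable is*
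$$m-1+s\quad\text{for pseudomonotone problems and }0<s\le1,$$
$$m-2+s\quad\text{for monotone problems and }1\le s\le2.$$

*The necessity statements hold, and the maxima are attained, already for $\mathcal H=\mathbb R^2$.*

*Proof.* Theorems 3.6 and 3.7 give sufficiency and the upper bounds. For $m=1$, necessity and the lower bounds follow from Example 3.8 and Theorems 3.9 and 3.10; the example also covers the monotone case $s=1$.

For $m>1$, take $V=I^m$ and let the square depend only on $v_1$. A set of breakdown $Z$ becomes $Z\times I^{m-1}$. This set has full measure if $Z$ does, and its dimension is at least $\dim Z+m-1$ by [7, Chapter 7]. ∎

**Remark 3.12.** Proposition 3.3 shows that two features of the examples are unavoidable. The problem must be chosen after the rule, and the set of breakdown must be meager even when it has full measure. Parameters in an infinite-dimensional space, which [11] also allows, are not treated here.

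### 3.3. Application to multivalued variational inequalities

Let $F:\mathbb R^n\to2^{\mathbb R^n}$ be upper semicontinuous with nonempty, convex, compact values, and let $K(v)\subset\mathbb R^n$ be as in Section 1. The bifunction
$$f(x,y)=\max_{\xi\in F(x)}\langle\xi,y-x\rangle$$
satisfies $(A_1)$ and $(A_2)$, and it inherits monotonicity or pseudomonotonicity from $F$. Problem (2) is then equivalent to the variational inequality $\mathrm{VI}(K(v),F)$; see [11, Section 3.3].

**Corollary 3.13.** *Let $F$ be pseudomonotone. For almost every $v\in V$ the following holds. Suppose that $\varepsilon_k\to0^+$, $0\le\delta_k=o(\varepsilon_k)$ and $\|w_k-v\|=O(\varepsilon_k)$, and that $x^k\in K(w_k)$ and $\xi^k\in F(x^k)$ satisfy*
$$\langle\xi^k+\varepsilon_kx^k,y-x^k\rangle\ge-\delta_k\qquad\forall y\in K(w_k).$$
*Then $x^k$ converges to the solution of least norm of $\mathrm{VI}(K(v),F)$. If $F$ is monotone, the condition on $w_k$ may be weakened to $\|w_k-v\|^2=O(\varepsilon_k)$.*

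*Proof.* We have $x^k\in S_{\delta_k}(w_k,\varepsilon_k)$, so Theorems 3.6 and 3.7.c) apply. ∎

For $n=2$, Theorem 3.10.a) and Theorem 3.9.b) with $F=\partial\varphi$ show that neither condition on $w_k$ can be relaxed. By Theorem 3.10.b), no rule independent of $F$ removes the exceptional set in the pseudomonotone case, even when $F$ is single-valued and continuous.

## References

1. Ya. Alber and I. Ryazantseva, *Nonlinear Ill-Posed Problems of Monotone Type*, Springer, Dordrecht, 2006.
2. G. Alberti and L. Ambrosio, A geometrical approach to monotone functions in $\mathbb R^n$, *Math. Z.* **230** (1999), 259–316.
3. L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, Oxford, 2000.
4. A. S. Besicovitch and S. J. Taylor, On the complementary intervals of a linear closed set of zero Lebesgue measure, *J. London Math. Soc.* **29** (1954), 449–459.
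5. M. Bianchi and S. Schaible, Generalized monotone bifunctions and equilibrium problems, *J. Optim. Theory Appl.* **90** (1996), 31–43.
6. J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.* **195** (2022), 553–603.
7. K. Falconer, *Fractal Geometry: Mathematical Foundations and Applications*, 2nd ed., Wiley, Chichester, 2003.
8. M. K. Fort, Jr., Points of continuity of semi-continuous functions, *Publ. Math. Debrecen* **2** (1951), 100–102.
9. S. Han and J.-S. Pang, Continuous selections of solutions to parametric variational inequalities, *SIAM J. Optim.* **34** (2024), 870–892.
10. P. G. Hung and L. D. Muu, The Tikhonov regularization extended to equilibrium problems involving pseudomonotone bifunctions, *Nonlinear Anal.* **74** (2011), 6121–6129.
11. P. G. Hung and L. D. Muu, On inexact Tikhonov and proximal point regularization methods for pseudomonotone equilibrium problems, *Vietnam J. Math.* **40** (2012), 255–274.
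12. P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge, 1995.
13. U. Mosco, Convergence of convex sets and of solutions of variational inequalities, *Adv. Math.* **3** (1969), 510–585.
14. S. M. Robinson, Regularity and stability for convex multivalued functions, *Math. Oper. Res.* **1** (1976), 130–143.
15. J. E. Spingarn and R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Math. Oper. Res.* **4** (1979), 425–430.
16. N. N. Tam, J. C. Yao and N. D. Yen, Solution methods for pseudomonotone variational inequalities, *J. Optim. Theory Appl.* **138** (2008), 253–273.
17. H. Topalova and N. Zlateva, Generic continuity of the perturbed minima of certain parametric optimization problems, arXiv:2410.09526 (2024).
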